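# The Hidden Loss of Cyclic Join Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a schema on a relation is the number of spurious tuples, per original tuple, in the join of the relation's projections. For acyclic schemas, Kenig and Weinberger bound the loss from below by Lee's $\mathcal J$-measure, which is both a combination of entropies and a KL-divergence. We determine how much loss such measures can miss on an arbitrary fixed schema $\mathbf S$. Among relations with at most $N$ tuples whose entropies all equal those of some lossless relation, the largest join has size $\Theta(N^{\tau(\mathbf S)})$, where $\tau(\mathbf S)$ is an explicit fractional covering number. The same holds for relations with zero KL-divergence from the distributions that factorize over $\mathbf S$. Since $\tau(\mathbf S)=1$ only for acyclic schemas, entropies characterize a join dependency if and only if it is acyclic. For every cyclic schema, a polynomial gap persists among relations whose marginals are all uniform. Under a connectivity condition, these relations reach the AGM exponent.

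## 1 Introduction

A designer who splits a table into projections expects to recover it by joining them. When the schema is discovered from noisy data, the join usually returns extra tuples, and one needs a score that indicates how many. Entropies of attribute sets are an attractive basis for such a score, because they can be computed without evaluating the join. This paper asks for which schemas they suffice, and by how much they fail on the others.

A relation $R$ satisfies the *join dependency* of a schema $\mathbf S$ if it equals the join of its projections onto the bags of $\mathbf S$. We then call $R$ *lossless*. Tuples of the join outside $R$ are *spurious*, and the *loss* $\rho(R,\mathbf S)$ is their number divided by $|R|$.

For acyclic schemas, Lee [14] found a linear combination of entropies, the $\mathcal J$-measure, that vanishes exactly on lossless relations. Kenig et al. [12] used it to mine schemas. Kenig and Weinberger [13] identified $\mathcal J$ with a KL-divergence and proved that $\mathcal J\le\log(1+\rho)$. For a multivalued dependency, they also showed that this bound is asymptotically tight on sufficiently dense random relations.

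Both descriptions of $\mathcal J$ suggest extensions to cyclic schemas. One may minimize the KL-divergence over distributions that factorize over the schema. One may also look for another function of the entropies. For example, Zhao et al. [20] recently derived entropic lower bounds on the output size of arbitrary conjunctive queries.

Some qualitative obstacles are known. A cyclic join dependency is not equivalent to the multivalued dependencies it implies [6]. For non-chordal graphical models, neither the Markov property nor being a limit of factorizing distributions implies factorization [9, 16]. These facts do not exclude other entropic tests, and they do not say how much loss can go undetected. The closest example we know is due to James and Crutchfield [11], who noted that
$$\{((a,b),(b,c),(c,a))\}\quad\text{and}\quad\{((a,c),(b,c),(a\oplus b,c))\},\qquad a,b,c\in\{0,1\},$$
have identical entropies. For the triangle schema $\{AB,BC,CA\}$, the first relation is lossless and the second is not. Powers of the second have $N$ tuples and a join of size $N^{4/3}$.

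Our first result gives the exact exponent for every schema. We define a number $\tau(\mathbf S)$ and show that a relation with the entropies of a lossless relation, or with zero KL-divergence, has a join of size at most $N^{\tau(\mathbf S)}$. One construction has both properties and meets this bound up to a factor that depends only on the schema. For the triangle, $\tau=3/2$. For a cycle of length $\ell$, $\tau=\ell/2$, which is the largest exponent that any relation can have [4].

This construction has skewed marginals, so one might blame the skew. Indeed, for an acyclic schema and a relation whose marginals are all uniform, the bound of [13] is an equality. Our second result shows that for every cyclic schema, such relations can still hide polynomial loss. The exponent is optimal when the schema is sufficiently well connected. The construction extends those of Ruzsa and Szemerédi [17] for triangles and of Gowers and Janzer [10] for cliques, using orthogonal representations in the manner of Vrana and Christandl [18].

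For schema discovery, these results mean that a score computed from entropies alone cannot certify small loss for a cyclic candidate on all lossless inputs.

In summary, we (1) determine, up to constant factors and for every fixed schema, the worst-case loss that entropies or the KL-divergence fail to detect, (2) deduce the converse of Lee's theorem, and (3) give examples with uniform marginals and relate them to the random relation model of [13].

## 2 Background

We write $[d]=\{1,\dots,d\}$, and logarithms are natural. Relations are finite and nonempty, and attribute domains are unrestricted. The schema is fixed, and constants may depend on it.

### 2.1 Data Dependencies

Let $\Omega$ be a set of $n$ attributes. A *schema* $\mathbf S=\{\Omega_1,\dots,\Omega_m\}$ is a family of pairwise incomparable sets, called *bags*, whose union is $\Omega$. Let $R[X]$ be the projection of $R$ onto $X$, and put
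$$\Join R=R[\Omega_1]\Join\dots\Join R[\Omega_m],\qquad \rho(R,\mathbf S)=\frac{|\Join R|}{|R|}-1 .$$

A *join tree* $\mathcal T$ over $\Omega$ is a tree whose nodes $u$ carry bags $\chi(u)\subseteq\Omega$, such that the nodes containing any given attribute form a nonempty subtree. A schema is *acyclic* if its bags are those of a join tree, and *cyclic* otherwise. A join tree *covers* $\mathbf S$ if each $\Omega_i$ lies in one of its bags.

A set of attributes is *guarded* if it lies in a bag of $\mathbf S$. The *primal graph* $G$ has vertex set $\Omega$, and its edges are the guarded pairs. For $C\subseteq\Omega$, let $\partial C$ be the set of vertices outside $C$ that have a neighbor in $C$.

A *fractional cover* by a family of sets assigns them weights $\lambda_U\ge0$ with $\sum_{U\ni v}\lambda_U\ge1$ for every attribute $v$. Let $\mathrm{fec}(\mathbf S)$ be the least total weight of a fractional cover by bags. The AGM bound (Lemma B.1) gives $|\Join R|\le|R|^{\mathrm{fec}(\mathbf S)}$ for every $R$.

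### 2.2 Information Theory

Let $P_R$ be the uniform distribution on $R$, and let $h_R(X)$ be the entropy of its marginal on $X$. We call $h_R$ the *entropy vector* of $R$. The $\mathcal J$-measure of a join tree is
$$\mathcal J_R(\mathcal T)=\sum_{\text{nodes }u}h_R(\chi(u))-\sum_{\text{edges }uv}h_R(\chi(u)\cap\chi(v))-h_R(\Omega).$$
A distribution *factorizes* over a family of bags if it is a product of nonnegative functions, each depending on one bag.

**Theorem 2.1** ([14], [13]). *For every join tree $\mathcal T$, we have $\mathcal J_R(\mathcal T)=0$ if and only if $R$ is the join of its projections onto the bags of $\mathcal T$. Moreover, $\mathcal J_R(\mathcal T)$ is the minimum of $D_{KL}(P_R\|Q)$ over distributions $Q$ that factorize over these bags. The minimum is attained by the product of the bag marginals of $P_R$ divided by the product of its marginals on the edge intersections.*

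Two relations are *twins* if, for every $X\subseteq\Omega$, their marginals on $X$ have the same multiset of nonzero probabilities. Twins have the same size, projection sizes, and Shannon and Rényi entropies.

### 2.3 Obstructions to Acyclicity

An *obstruction* is a set $W\subseteq\Omega$ of one of two kinds.

- $W$ induces a chordless cycle of length at least four in $G$. Its *facets* are the edges of the cycle, and $q_W=2$.
- $W$ is an unguarded clique of $G$ whose proper subsets are all guarded. Its *facets* are its subsets of size $|W|-1$, and $q_W=|W|-1$.

In both cases $q_W\ge2$, the facets have equal size, and every attribute of $W$ lies in exactly $q_W$ facets. A subset of $W$ is guarded if and only if it lies in a facet.

**Theorem 2.2** ([6]). *A schema is acyclic if and only if its primal graph is chordal and all its cliques are guarded, that is, if and only if it has no obstruction.*

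For $U\subseteq\Omega$, the maximal sets among the $\Omega_i\cap U$ form a schema $\mathbf S[U]$. Its obstructions are the obstructions of $\mathbf S$ contained in $U$.

## 3 Characterizing the Hidden Loss with Collapsible Sets

We extend the two descriptions of $\mathcal J$ to arbitrary schemas:
$$\mathcal J^*(R,\mathbf S)=\max_{\mathcal T\text{ covers }\mathbf S}\mathcal J_R(\mathcal T),\qquad \mathcal K(R,\mathbf S)=\inf_{Q\text{ factorizes over }\mathbf S}D_{KL}(P_R\|Q).$$
The lower bound of [13] carries over to both.

**Lemma 3.1.** *We have $0\le\mathcal J^*(R,\mathbf S)\le\mathcal K(R,\mathbf S)\le\log(1+\rho(R,\mathbf S))$. If $\mathbf S$ is acyclic, then $\mathcal J^*$ and $\mathcal K$ both equal its $\mathcal J$-measure.*

*Proof.* A distribution that factorizes over $\mathbf S$ factorizes over every join tree that covers $\mathbf S$. Hence Theorem 2.1 gives the first two inequalities. The uniform distribution on $\Join R$ factorizes over $\mathbf S$, which gives the third. For the last claim, apply Theorem 2.1 to a join tree of $\mathbf S$. ∎

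The following notion of collapsibility comes from the theory of log-linear models [3].

**Definition 3.2.** A set $U\subseteq\Omega$ is *collapsible* if $\partial C$ is guarded for every connected component $C$ of $G-U$. It is *admissible* if it is collapsible and contains no obstruction. Let $\tau(\mathbf S)$ be the least total weight of a fractional cover by admissible sets.

Every bag is admissible, so $1\le\tau(\mathbf S)\le\mathrm{fec}(\mathbf S)$. Write $w(X)=\sum_{v\in X}w(v)$. By linear programming duality,
$$\tau(\mathbf S)=\max\{w(\Omega): w\ge0,\ w(U)\le1\text{ for all admissible }U\}.\tag{1}$$

**Theorem 3.3** (Hidden loss). *Let $\mathbf S$ be a schema and $\tau=\tau(\mathbf S)$.*

1. *Suppose that $R$ has the entropy vector of a lossless relation, or $\mathcal K(R,\mathbf S)=0$, or $\mathcal J^*(R,\mathbf S)=0$. Then $|\Join R|\le|R|^{\tau}$.*
2. *There is $c=c(\mathbf S)>0$ such that, for all sufficiently large $N$, there are twins $R$ and $L$ with at most $N$ tuples and*
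$$\rho(L,\mathbf S)=0,\qquad \mathcal J^*(R,\mathbf S)=\mathcal K(R,\mathbf S)=0,\qquad |\Join R|\ge cN^{\tau}.$$

Sections 4 and 5 prove the two parts. We first describe $\tau$, starting with a lemma that is also the key to the construction.

**Lemma 3.4.** *Let $U$ be collapsible, and let $W\not\subseteq U$ be an obstruction. Then $W$ meets exactly one component of $G-U$, and $W\cap U$ lies in a facet of $W$.*

*Proof.* It suffices to find a component $C$ with $W\subseteq C\cup\partial C$, because $\partial C$ is a guarded subset of $U$. If $W$ is a clique or is disjoint from $U$, any component that meets $W$ will do.

Otherwise, $W$ is a chordless cycle that meets $U$. Take a maximal arc of the cycle outside $U$, and let $C$ be the component containing it. The neighbors of the arc on the cycle lie in the clique $\partial C$, so they are equal or adjacent. Since there is no chord, the arc and these neighbors make up the whole cycle. ∎

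**Proposition 3.5.** *If $\mathbf S$ is acyclic, then $\tau(\mathbf S)=1$. If $\mathbf S$ is cyclic and its bags have at most $r$ attributes, then $\tau(\mathbf S)\ge1+1/r$. If $\mathbf S$ is cyclic and $G-Z$ is connected for every guarded $Z$, then $\tau(\mathbf S)=\mathrm{fec}(\mathbf S)$.*

*Proof.* If $\mathbf S$ is acyclic, then $\Omega$ is admissible. Otherwise, take an obstruction $W$ with facets of size $f\le r$. Give its attributes weight $1/f$ and all others weight zero. By Lemma 3.4 this is feasible in (1), and its value is $|W|/f\ge1+1/r$.

For the last claim, let $U$ be admissible. Then $U\ne\Omega$, so $G-U$ has a component $C$. This is also a component of the connected graph $G-\partial C$. Hence $U=\partial C$, and $U$ lies in a bag. ∎

**Example 3.6.** A cycle of $\ell\ge3$ binary bags has $\tau=\ell/2$. The schema of all $(n-1)$-subsets of $n\ge3$ attributes has $\tau=n/(n-1)$.

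The two covering numbers can also be far apart. Take as bags the edges of $t$ triangles $\{O,A_i,B_i\}$ with a common vertex $O$. Then $\mathrm{fec}=t+\frac12$. But $\{O,A_1,\dots,A_t\}$ and $\{O,B_1,\dots,B_t\}$ are admissible, so $\tau\le2$.

**Corollary 3.7** (Converse of Lee's theorem). *The following are equivalent:*

1. *$\mathbf S$ is acyclic.*
2. *Whether a relation is lossless for $\mathbf S$ is determined by its entropy vector.*
3. *Every relation with $\mathcal K(R,\mathbf S)=0$ is lossless.*

*Proof.* Theorem 2.1 shows that the first statement implies the others. If $\mathbf S$ is cyclic, then $\tau>1$, and Theorem 3.3(2) refutes both for large $N$. ∎

More quantitatively, let $f$ be any function with $f(h_R)\le\log(1+\rho(R,\mathbf S))$ for all $R$. On the relation of Theorem 3.3(2), we have $f(h_R)=f(h_L)\le0$, while $\log(1+\rho)\ge(\tau-1)\log N-O(1)$.

## 4 Spurious Tuples: An Upper Bound Based on $\tau(\mathbf S)$

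When $\mathcal J^*$ vanishes, the join adds nothing to the projection onto an admissible set.

**Lemma 4.1.** *If $\mathcal J^*(R,\mathbf S)=0$ and $U$ is admissible, then $(\Join R)[U]=R[U]$.*

*Proof.* We may assume $U\neq\emptyset$. By Theorem 2.2, $\mathbf S[U]$ has a join tree. For every component $C$ of $G-U$, some node of this tree contains $\partial C$. Attach to that node a leaf with bag $C\cup\partial C$. The result is a join tree $\mathcal T$ over $\Omega$. It covers $\mathbf S$, since a bag that meets $C$ lies in $C\cup\partial C$. Thus $\mathcal J_R(\mathcal T)=0$, and $R$ is the join of its projections onto the bags of $\mathcal T$.

Let $t\in\ \Join R$. Each $\partial C$ is guarded, so some $t_C\in R$ agrees with $t$ on $\partial C$. Let $t'$ equal $t$ on $U$ and $t_C$ on each $C$. On every bag of $\mathcal T$, the tuple $t'$ agrees with a tuple of $R$. Hence $t'\in R$ and $t[U]\in R[U]$. The reverse inclusion is immediate. ∎

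*Proof of Theorem 3.3(1).* The quantity $\mathcal J^*$ depends only on the entropy vector. By Lemma 3.1, each of the three hypotheses therefore gives $\mathcal J^*(R,\mathbf S)=0$. Let $\lambda$ be an optimal fractional cover by admissible sets. Lemmas B.1 and 4.1 give
$$|\Join R|\le\prod_U|R[U]|^{\lambda_U}\le|R|^{\tau}.\qquad∎$$

## 5 Spurious Tuples: A Lower Bound Based on Twin Relations

We build two relations from two systems of modular equations. The systems have equally many solutions on every admissible set, but on an obstruction only one is solvable. The equations are the Tseitin-type equations that Atserias and Kolaitis [5] use to separate local from global consistency. We complete partial solutions to tuples with labeled nulls, as in the tableau of a join dependency [2].

### 5.1 The Construction

For each obstruction $W$, fix a facet $F_W$ and introduce variables $y_{v,W}\in\mathbb Z_{q_W}$ for $v\in W$. For $b\in\{0,1\}$, consider the equations
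$$\sum_{v\in F}y_{v,W}=b\cdot\mathbf 1[F=F_W]\pmod{q_W},\tag{2}$$
one for every obstruction $W$ and facet $F$ of $W$.

Fix positive integers $d_v$. A *proper value* of the attribute $v$ consists of a label in $[d_v]$ and values for all the variables $y_{v,W}$ with $W\ni v$. Let $\mathrm{Sol}_b(Y)$ be the set of assignments of proper values to $Y$ that satisfy (2) for all facets $F\subseteq Y$.

**Lemma 5.1.**

1. *We have $|\mathrm{Sol}_0(\Omega)|\ge\prod_vd_v$. If $Y$ contains an obstruction, then $\mathrm{Sol}_1(Y)=\emptyset$.*
2. *Let $U$ be admissible and $Y\subseteq U$. Then $\mathrm{Sol}_0(Y)$ and $\mathrm{Sol}_1(Y)$ have the same size $s(Y)>0$. Every element of $\mathrm{Sol}_b(Y)$ has exactly $s(U)/s(Y)$ extensions in $\mathrm{Sol}_b(U)$.*

*Proof.* (1) For $b=0$, set all variables to zero and choose the labels freely. For $b=1$, add the equations of an obstruction $W\subseteq Y$. Every variable occurs $q_W$ times, so the sum reads $0=1$ modulo $q_W$.

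(2) Labels are unconstrained, and different obstructions use different variables, so we may treat each $W$ separately. By Lemma 3.4, $W\cap U$ lies in a facet. If it is not itself a facet, no equation of $W$ applies to $U$ or to $Y$.

Otherwise, exactly one equation applies to $U$, namely that of $F=W\cap U$. If $F\subseteq Y$, this equation has $q_W^{|F|-1}$ solutions, and there is nothing to extend. If $F\not\subseteq Y$, the variables in $F\cap Y$ are free, and each choice has $q_W^{|F\setminus Y|-1}$ extensions. None of these counts depends on $b$. ∎

Introduce a null value $\bot_C$ for each $C\subseteq\Omega$. For collapsible $U$ and $\sigma\in\mathrm{Sol}_b(U)$, let $\langle U,\sigma\rangle$ be the tuple that equals $\sigma$ on $U$ and equals $\bot_C$ throughout each component $C$ of $G-U$. Define
$$R_b=\{\langle U,\sigma\rangle: U\text{ admissible},\ \sigma\in\mathrm{Sol}_b(U)\}.$$

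**Lemma 5.2.** *The relations $R_0$ and $R_1$ are twins.*

*Proof.* Both have $\sum_Us(U)$ tuples, where $U$ ranges over admissible sets. Fix $X\subseteq\Omega$. Each admissible $U$ induces a *pattern* on $X$, consisting of the set $Y=X\cap U$ and the nulls on $X\setminus U$. Let $\mathcal A$ be the family of admissible sets that induce a given pattern. It does not depend on $b$.

By Lemma 5.1(2), exactly $s(Y)$ tuples of $R_b[X]$ have this pattern. Each is the projection of $\sum_{U\in\mathcal A}s(U)/s(Y)$ tuples of $R_b$. Neither number depends on $b$. ∎

**Lemma 5.3.** *Every tuple of $\Join R_b$ has the form $\langle U,\sigma\rangle$ with $U$ collapsible and $\sigma\in\mathrm{Sol}_b(U)$. Moreover, $\mathrm{Sol}_0(\Omega)\subseteq\ \Join R_0$.*

*Proof.* Let $t\in\ \Join R_b$, and let $U$ be the set of attributes on which $t$ is proper. Suppose $t[v]=\bot_C$. This value occurs at $v$ in $R_b$, so $v\in C$, the set $C$ is connected, and $\partial C$ is guarded.

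Let $u$ be a neighbor of $v$. Some tuple $\langle U',\sigma'\rangle\in R_b$ agrees with $t$ on $\{u,v\}$, and $C$ is a component of $G-U'$. Hence $t[u]=\bot_C$ if $u\in C$, and $t[u]$ is proper otherwise. Repeating this along paths in $C$ shows that $t$ equals $\bot_C$ on $C$ and is proper on $\partial C$. Thus $C$ is the component of $G-U$ containing $v$. It follows that $U$ is collapsible and that $t$ has the required nulls.

Every facet $F\subseteq U$ is guarded, so $t$ agrees on $F$ with a tuple of $R_b$ that is proper on $F$. Hence $t$ satisfies the equations of $F$.

For the last claim, let $\sigma\in\mathrm{Sol}_0(\Omega)$. Each bag $\Omega_i$ is admissible, and $\sigma$ agrees on it with $\langle\Omega_i,\sigma[\Omega_i]\rangle\in R_0$. ∎

### 5.2 Proof of Theorem 3.3(2)

We use a standard limiting argument for exponential families (see [9]).

**Lemma 5.4.** *Suppose that a function $\Phi(t)=\sum_i\Phi_i(t[\Omega_i])$ is zero on $R$ and positive on all spurious tuples. Then $\mathcal K(R,\mathbf S)=0$.*

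*Proof.* The distribution $Q_\beta(t)=Z_\beta^{-1}\mathbf 1[t\in\ \Join R]\,e^{-\beta\Phi(t)}$ factorizes over $\mathbf S$. As $\beta\to\infty$, its normalizer $Z_\beta$ tends to $|R|$. Hence $D_{KL}(P_R\|Q_\beta)=\log(Z_\beta/|R|)\to0$. ∎

*Proof of Theorem 3.3(2).* Take $R=R_0$ and $L=R_1$, which are twins by Lemma 5.2.

*Losslessness of $L$.* By Lemma 5.3, a tuple of $\Join L$ is $\langle U,\sigma\rangle$ with $U$ collapsible and $\sigma\in\mathrm{Sol}_1(U)$. By Lemma 5.1(1), $U$ contains no obstruction. So the tuple belongs to $L$.

*The divergence of $R$.* Let $\omega(C)$ be the number of obstructions that meet $C$. Put $\varphi(\bot_C)=\omega(C)/|C|$, let $\varphi$ vanish on proper values, and define
$$\Phi(t)=\omega(\Omega)-\sum_{v\in\Omega}\varphi(t[v]).$$
For $t=\langle U,\sigma\rangle\in\ \Join R$, the sum equals $\sum_C\omega(C)$ over the components of $G-U$. By Lemma 3.4, this counts each obstruction not contained in $U$ exactly once. So $\Phi(t)$ is the number of obstructions contained in $U$, which is zero precisely when $t\in R$. Lemmas 5.4 and 3.1 give $\mathcal K=\mathcal J^*=0$.

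*The sizes.* Let $w$ be optimal in (1). For $x\ge1$, put $d_v=\lceil x^{w(v)}\rceil$. Then $\prod_{v\in U}d_v\le2^nx$ for every admissible $U$. The number of admissible sets and the number of assignments to the variables $y_{v,W}$ depend only on $\mathbf S$. Hence $|R|\le c_1x$ for a constant $c_1$. By Lemmas 5.1(1) and 5.3, $|\Join R|\ge\prod_vd_v\ge x^\tau$. Choose $x=N/c_1$. ∎

## 6 Spurious Tuples: A Lower Bound for Uniform Marginals

A relation is *totally uniform* if each marginal of $P_R$ is uniform on its support [1]. Two such relations are twins exactly when their projections have equal sizes. If $R$ is totally uniform and $\mathbf S$ is acyclic, the minimizer in Theorem 2.1 is uniform on $\Join R$. Then $\mathcal J=\log(1+\rho)$, so entropies determine the loss. The construction of Ruzsa and Szemerédi [17] shows what happens for the triangle.

**Example 6.1.** For $D\subseteq[\lfloor q/4\rfloor]$, let $R_D=\{(x,x+d,x+2d):x\in\mathbb Z_q,\ d\in D\}$. This relation is totally uniform, and its projection sizes depend only on $q$ and $|D|$. Its triangle join has $q$ tuples for each solution of $d_1+d_2=2d_3$ in $D$.

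If $D$ is Behrend's set of size $q^{1-o(1)}$ with no three-term progression [7], then $R_D$ is lossless. If $D$ is an interval of the same size, the join has at least $q|D|^2/2=|R_D|^{3/2-o(1)}$ tuples.

For general schemas, we need a connectivity condition.

**Definition 6.2.** A *weighting* is a function $w:\Omega\to\mathbb Q_{\ge0}$ with $w(\Omega)>1$. Let $V$ be its support. It is *feasible* if every bag has weight at most $1$. It is *linked* if $G[V\setminus Z]$ is connected for every $Z\subseteq V$ with $w(Z)<1$.

**Theorem 6.3** (Totally uniform twins). *Let $w$ be a feasible and linked weighting. For an unbounded sequence of sizes $N$, there are totally uniform twins $R$ and $L$ with $N$ tuples such that $L$ is lossless and*
$$|\Join R|\ge N^{w(\Omega)-o(1)}.$$

Unlike Theorem 3.3, this theorem makes no claim about $\mathcal K(R,\mathbf S)$.

**Corollary 6.4.** *Let $\mathbf S$ be cyclic, with bags of size at most $r$. Then twins as in Theorem 6.3 exist with $|\Join R|\ge N^{1+1/r-o(1)}$. They exist with the optimal exponent, $|\Join R|\ge N^{\mathrm{fec}(\mathbf S)-o(1)}$, in each of the following cases:*

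1. *$G$ is complete.*
2. *$G$ is $r$-connected and $\mathrm{fec}(\mathbf S)=n/r$.*

*Proof.* The weighting in the proof of Proposition 3.5 is feasible. It is linked because a clique stays connected under deletions, and a cycle stays connected after one deletion. In the first case every weighting is linked, and by duality some feasible weighting has total weight $\mathrm{fec}(\mathbf S)$. In the second case, take $w\equiv1/r$. ∎

The second case includes all cycles and all 2-connected graphs with a perfect matching, viewed as schemas with binary bags.

### 6.1 Proof of Theorem 6.3

The proof has three steps. (I) We construct a lossless relation over the integers. (II) We reduce it modulo a prime, which creates a large join but changes the projection sizes only slightly. (III) We pad both relations so that their projection sizes become equal.

Scaling $w$ up preserves linkedness. We may therefore assume that some bag has weight exactly $1$.

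**Step I: a lossless relation.** Let $k$ be a common denominator of the weights, and let $\nu=kw(\Omega)>k$. Give each attribute $v$ its own set of $kw(v)$ indices, so that these sets partition $[\nu]$. Join two indices if their attributes are equal or adjacent in $G$.

This graph is $k$-connected. Indeed, after fewer than $k$ indices are deleted, the attributes of $V$ that have lost all their indices have total weight less than $1$. The remaining attributes of $V$ then induce a connected graph.

Take vectors $u_1,\dots,u_\nu\in\mathbb Z^{\nu-k}$ from Lemma B.2. Following [18], consider
$$\Psi(x)=\Big\|\sum_{j}x_ju_j\Big\|^2,\qquad \Lambda=\{x\in\mathbb Q^\nu:\Psi(x)=0\}.$$
By orthogonality, $\Psi$ is a sum of terms that each involve only the indices of one bag.

The space $\Lambda$ has dimension $k$. A nonzero vector in $\Lambda$ cannot vanish on $k$ coordinates, because any $\nu-k$ of the $u_j$ are independent. Let $A$ be an integer $\nu\times k$ matrix whose columns form a basis of $\Lambda$. Then all $k\times k$ minors of $A$ are nonzero. Let $A_X$ consist of the rows belonging to the attributes in $X$, and let $a$ be the largest $\ell_1$-norm of a row.

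Let $p$ be a prime that divides none of these minors, and put $\ell=p^\nu$. We use the permutation construction of Chan and Yeung [8]. Let $\Sigma$ be the set of sequences $(z_1,\dots,z_\ell)$ in which every point of $\{0,\dots,p-1\}^k$ occurs exactly $p^{\nu-k}$ times. Since $(\ell/e)^\ell\le\ell!$ and $j!\le j^j$,
$$p^{k\ell}e^{-\ell}\le|\Sigma|\le p^{k\ell}.\tag{3}$$

Each sequence defines a tuple whose value at $v$ is $(A_vz_1,\dots,A_vz_\ell)$. Let $L^\circ$ be the set of these tuples. Permutations of the $\ell$ positions act transitively on $L^\circ$ and commute with projections. Hence $L^\circ$ is totally uniform.

View a tuple of $\Join L^\circ$ as a sequence $x_1,\dots,x_\ell\in\mathbb Z^\nu$. Fix any $(z_i)\in\Sigma$. On each bag, the restrictions of the $x_i$ form the same multiset as those of the $Az_i$. Therefore $\sum_i\Psi(x_i)=\sum_i\Psi(Az_i)=0$. Since $\Psi\ge0$, we obtain
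$$x_i\in\Lambda\cap\{-ap,\dots,ap\}^\nu\quad\text{for all }i.\tag{4}$$
A vector of $\Lambda$ is determined by any $k$ coordinates. So our tuple equals the tuple of $L^\circ$ with which it agrees on the bag of weight $1$. Thus $L^\circ$ is lossless.

**Step II: reduction modulo $p$.** Let $R^\circ$ be obtained by reducing all entries of $L^\circ$ modulo $p$. It is totally uniform by the same symmetry.

A bag has $j\le k$ indices, and its rows of $A$ are independent modulo $p$. Hence the projection of $R^\circ$ onto the bag consists of all sequences in which every point of $\mathbb F_p^j$ occurs equally often. Every ordering of the $\ell$ points of $\mathbb F_p^\nu$ has this property on every bag. Therefore
$$|\Join R^\circ|\ge\ell!\ge p^{\nu\ell}e^{-\ell}.\tag{5}$$

Put $\gamma_X=|L^\circ[X]|/|R^\circ[X]|$. Reduction maps $L^\circ[X]$ onto $R^\circ[X]$ and commutes with the transitive actions, so all its fibers have size $\gamma_X$. A residue has at most $2a+1$ lifts in $[-ap,ap]$. Hence
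$$\gamma_X\text{ is an integer, and }1\le\gamma_X\le(2a+1)^{\nu\ell}.\tag{6}$$
Also $\gamma_\emptyset=1$ and $\gamma_X=\gamma_{X\cap V}$. If $w(X)\ge1$, then $A_X$ has rank $k$ modulo $p$. Both projections then have size $|\Sigma|$, so $\gamma_X=1$.

**Step III: padding.** We use the Möbius inversion that underlies the $I$-measure of a Markov random field [19]. For $Y\subseteq V$, define
$$\mu(Y)=\prod_{Z\subseteq Y}\big(1/\gamma_{V\setminus Z}\big)^{(-1)^{|Y\setminus Z|}}.$$
Then $\prod_{Y\subseteq Z}\mu(Y)=1/\gamma_{V\setminus Z}$. Dividing the case $Z=V$ by the case $Z=V\setminus X$ gives
$$\prod_{Y:\,Y\cap X\ne\emptyset}\mu(Y)=\gamma_X.\tag{7}$$

If $G[Y]$ is disconnected, then $w(V\setminus Y)\ge1$ because $w$ is linked. Every factor of $\mu(Y)$ then equals $1$. For nonempty connected $Y$, use (6) to write $\mu(Y)=\beta_Y/\alpha_Y$ with positive integers $\alpha_Y,\beta_Y\le e^{O(\ell)}$. Here and below, the implied constants do not depend on $p$.

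Let $E_Y(d)$ be the relation with $d$ tuples whose $i$th tuple equals $i$ on $Y$ and $0$ elsewhere. It is totally uniform, and it is lossless when $G[Y]$ is connected. Its projection onto $X$ has $d$ tuples if $X$ meets $Y$, and one tuple otherwise.

Let $\otimes$ denote the product of relations that pairs values attribute by attribute. It preserves total uniformity, and it multiplies projection sizes and join sizes. Taking products over nonempty connected $Y\subseteq V$, set
$$L=L^\circ\otimes\bigotimes_YE_Y(\alpha_Y),\qquad R=R^\circ\otimes\bigotimes_YE_Y(\beta_Y).$$
Then $L$ is lossless, and (7) gives $|L[X]|=|R[X]|$ for every $X$. So $R$ and $L$ are totally uniform twins. Their size $N$ tends to infinity with $p$, and $N\le p^{k\ell}e^{O(\ell)}$ by (3). By (5),
$$\frac{\log|\Join R|}{\log N}\ge\frac{\nu\log p-1}{k\log p+O(1)}\longrightarrow\frac{\nu}{k}=w(\Omega).\qquad∎$$

### 6.2 Tightness and the Random Relation Model

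Theorem 6.3 is weaker than Theorem 3.3 in two ways: it loses a factor $N^{o(1)}$, and its exponent may be smaller than $\tau$. Total uniformity does rule out both the constant-factor bound and, for some schemas, the exponent $\tau$.

**Proposition 6.5.**

1. *For the triangle, totally uniform twins $R,L$ of size $N$ with $L$ lossless satisfy $|\Join R|=o(N^{3/2})$.*
2. *Let the bags be the edges of $K_{2,t}$, with $t\ge2$. Then $\tau=t$, but every totally uniform $R$ with $\mathcal J^*(R,\mathbf S)=0$ satisfies $|\Join R|\le|R|^{1+t/2}$. Theorem 6.3 attains this exponent.*

Step I also tells us when the entropies of a random relation can certify loss. Let $w$ be a weighting with all weights positive, and put $h_w(X)=\min\{w(X),1\}$. A sequence of relations with sizes tending to infinity has *profile $w$* if $h_R(X)/\log|R|\to h_w(X)$ for every $X$.

**Proposition 6.6.** *Let $w$ be a weighting with all weights positive.*

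1. *As in [13], choose $R$ uniformly among the $N$-element subsets of $\prod_v[d_v]$, where $d_v=\lceil N^{w(v)}\rceil$. Then $R$ has profile $w$ in probability. If every bag has weight less than $1$, then $|\Join R|\ge N^{w(\Omega)}$ with probability tending to $1$.*
2. *If $w$ is not linked, every sequence with profile $w$ has $\liminf\mathcal J^*(R,\mathbf S)/\log|R|>0$.*
3. *If $w$ is linked, some sequence of lossless relations has profile $w$.*

Thus, in this model, the profile forces polynomial loss exactly when the bound of [13], applied to a covering join tree, already detects it. Both propositions are proved in Appendix A.

## 7 Conclusion

The information-theoretic characterization of losslessness holds for acyclic schemas and for no others. For every fixed schema, the largest join that entropies or the KL-divergence fail to distinguish from a lossless one has size $\Theta(N^{\tau(\mathbf S)})$. For totally uniform relations, the exponent is determined for the schemas in the two cases of Corollary 6.4 and for $K_{2,t}$. Determining it for every schema remains open.

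## Appendix A: Proofs for Section 6.2

*Proof of Proposition 6.5.* (1) Fix $\varepsilon>0$ and suppose that $|\Join R|\ge\varepsilon N^{3/2}$. Write $n_X=|R[X]|=|L[X]|$. Total uniformity gives
$$|\Join R|\le n_{AB}n_{BC}/n_B\le N^2/n_B.$$
So $n_B\le\sqrt N/\varepsilon$, and likewise for $A$ and $C$. Lemma B.1 gives $n_{AB}n_{BC}n_{CA}\ge\varepsilon^2N^3$, so each factor is at least $\varepsilon^2N$.

The binary projections of $L$ form a tripartite graph. Add isolated vertices so that it has $\lceil3\sqrt N/\varepsilon\rceil$ vertices. It has exactly $N$ triangles, because $L$ is lossless. By total uniformity, each edge lies in at most $\varepsilon^{-2}$ of them. Destroying all triangles therefore requires deleting at least $\varepsilon^2N$ edges. Lemma B.3 gives $N\ge\delta N^{3/2}$ for some $\delta=\delta(\varepsilon)>0$. Hence $N$ is bounded in terms of $\varepsilon$.

(2) Deleting a guarded set leaves $K_{2,t}$ connected, so $\tau=\mathrm{fec}=t$. The weighting $w\equiv\frac12$ is feasible and linked, and its total weight is $1+t/2$.

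For the upper bound, call the two sides $\{A,B\}$ and $\{Z_1,\dots,Z_t\}$. Write $h=h_R$, $h(X\mid Y)=h(X\cup Y)-h(Y)$, and $I=h(A)+h(B)-h(AB)\ge0$. The bags $ABZ_i$ form a covering join tree, so
$$h(\Omega)=h(AB)+\sum_ih(Z_i\mid AB).$$
Fix values of $A$ and $B$. By total uniformity, the number of values of $Z_i$ that join with both is at most the exponential of
$$\min\{h(Z_i\mid A),h(Z_i\mid B)\}\le h(Z_i\mid AB)+\frac{h(B\mid A)+h(A\mid B)}2=h(Z_i\mid AB)+\frac{h(AB)-I}2.$$
There are $e^{h(AB)+I}$ choices for the values of $A$ and $B$. Since $t\ge2$,
$$\log|\Join R|\le h(\Omega)+I+\tfrac t2\big(h(AB)-I\big)\le\big(1+\tfrac t2\big)\log|R|.\qquad∎$$

*Proof of Proposition 6.6.* (1) Let $d_X=\prod_{v\in X}d_v$. Then
$$h_R(X)\le\min\{\log N,\log d_X\}=h_w(X)\log N+O(1).$$
Two distinct random tuples agree on $X$ with probability at most $1/d_X$. So the collision probability of the marginal of $P_R$ on $X$ has expectation at most $1/N+1/d_X\le2N^{-h_w(X)}$. Entropy is at least the negative logarithm of the collision probability. Markov's inequality now gives $h_R(X)\ge h_w(X)\log N-\log\log N$ with probability tending to $1$.

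If $w(X)<1$, the probability that $R[X]$ misses some value is at most $d_Xe^{-N/d_X}\to0$. When no bag misses a value, the join is the whole product of the domains.

(2) There is a partition $\Omega=Z\cup X\cup Y$ with $w(Z)<1$, with $X$ and $Y$ nonempty, and with no edge between $X$ and $Y$. The join tree with bags $Z\cup X$ and $Z\cup Y$ covers $\mathbf S$. Its $\mathcal J$-measure divided by $\log|R|$ tends to
$$\min\{w(Z\cup X),1\}+\min\{w(Z\cup Y),1\}-w(Z)-1.$$
This equals one of $1-w(Z)$, $w(X)$, $w(Y)$ and $w(\Omega)-1$, all of which are positive.

(3) Step I of Section 6.1, up to and including (4), uses only that $w$ is linked. Let $L'=\ \Join L^\circ$. It has the same bag projections as $L^\circ$, so it is lossless.

Fix $X$ and put $j=k\,h_w(X)$. Recall that any $k$ coordinates determine a vector of $\Lambda$. By (4), the projection $L'[X]$ therefore has at most $(2ap+1)^{j\ell}$ tuples, and each has at most $(2ap+1)^{(k-j)\ell}$ extensions in $L'$. By (3), $|L'|\ge p^{k\ell}e^{-\ell}$. Hence
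$$h_{L'}(X)=j\ell\log p+O(\ell),\qquad\log|L'|=k\ell\log p+O(\ell).$$
Let $p\to\infty$. ∎

## Appendix B: Auxiliary Results

**Lemma B.1** (AGM bound [4]). *If $(\lambda_U)$ is a fractional cover of $\Omega$, then every relation $M$ over $\Omega$ satisfies $|M|\le\prod_U|M[U]|^{\lambda_U}$.*

**Lemma B.2** (Lovász, Saks and Schrijver [15]; integer form from the proof of [18, Theorem 3]). *For every $k$-connected graph on $[\nu]$ with $\nu>k$, there are vectors $u_1,\dots,u_\nu\in\mathbb Z^{\nu-k}$ such that distinct nonadjacent vertices receive orthogonal vectors and any $\nu-k$ of the vectors are linearly independent.*

**Lemma B.3** (Triangle removal [17]). *For every $\varepsilon>0$ there is $\delta>0$ such that every graph with $v$ vertices and fewer than $\delta v^3$ triangles can be made triangle-free by deleting fewer than $\varepsilon v^2$ edges.*
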